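\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Asymptotic Power for\\ Significance Testing in Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Hierarchical clustering returns a tree whether or not the data contain clusters, and the SHC test of Kimes, Liu, Hayes and Marron is designed to decide which splits are real. Its main theoretical guarantee concerns two spherical Gaussian populations in growing dimension. With probability tending to one, Ward's linkage separates them at the root, and the empirical $p$-value there is zero. We give a short, self-contained proof using one chi-square tail bound, one identity and the pigeonhole principle. The original fourth moment assumption is not needed. When the mean separation per coordinate stays away from zero, we add nothing to the original hypotheses. When it may vanish, the original statements are false. We give counterexamples, and our proof establishes both conclusions in that regime under explicit rate conditions.

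\section{INTRODUCTION}

Agglomerative clustering is a standard exploratory tool for high dimensional data, but a dendrogram does not indicate which of its splits could have arisen by chance. Building on the SigClust test of \citet{Liu}, \citet{Kimes} proposed Significance of Hierarchical Clustering (SHC), which compares each split with those produced by a fitted Gaussian. They state two theorems for a pair of spherical Gaussian populations. The first says that Ward's linkage separates the populations at the root. The second, which rests on the first, says that SHC then returns a $p$-value of zero. Their argument uses three lemmas of \citet{Borysov} and a further lemma whose proof is omitted. All our references to it are to the 2014 arXiv version.

In this paper we prove both theorems from first principles. Separation follows from examining a single step of the algorithm, the first merge that mixes the populations. Power follows because any split into two clusters keeps two of every three points together. These observations also avoid two steps of the original argument which fail even for fixed parameters. The original statements need one qualification: they allow the separation to tend to zero, and in that generality they do not hold.

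Several authors have studied related questions. \citet{Borysov} and \citet{Egashira} describe the limiting behavior of dendrograms in growing dimension, the setting of \citet{Hall}. We have not compared our argument with the proofs in those two papers, and we claim no priority for replacing linkages by their expectations. That device, with a union bound over subsets, is also the starting point of \citet{Kimes}. Comparing a mixed merge with the unmixed merges still available is an idea found in \citet{Grosswendt}. \citet{Zhao} extend their analysis to Gaussian mixtures, but require the separation per coordinate to exceed a constant which grows with the imbalance of the populations. For single linkage and a common variance, \citet{Even} use concentration of pairwise distances to reach a separation rate that also appears below. Finally, \citet{Chakravarti} analyze the power of SigClust in fixed dimension. We know of no proof of the SHC power theorem other than the original argument.

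Section~\ref{background} recalls Ward's linkage and the test. Section~\ref{method} presents the two ideas of the proof, and Section~\ref{theory} states the results. Section~\ref{examples} contains the counterexamples and Section~\ref{discussion} a brief discussion. Full proofs follow in the Appendix.

\section{CLUSTERING AND SIGNIFICANCE}
\label{background}

Let $X_1,\ldots,X_N$ be independent. The indices are divided into sets $C_1$ and $C_2$ of sizes $n$ and $m$, and observations in $C_k$ have distribution $\cN(\bmu_k,\sigma_k^2I_p)$, where $0<\sigma_1\le\sigma_2$. Write
\[
\delta=\bmu_1-\bmu_2\neq0,\qquad \mu^2=\frac{\|\delta\|^2}{p},\qquad
\Delta=\sigma_2^2-\sigma_1^2,\qquad H=\frac{nm}{N}.
\]
Throughout, $p\to\infty$ with $n,m\to\infty$ and $N=o(p)$. This includes the growth rates $p^\alpha$ and $p^\beta$, $\alpha,\beta\in(0,1)$, of \citet{Kimes}. The parameters may depend on $p$. Rescaling the data changes neither the tree nor the $p$-value, so we take $\sigma_2$ to be constant.

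\subsection{Ward's Linkage}

For disjoint nonempty index sets $A$ and $B$, with sample means $\bar X_A$ and $\bar X_B$, put
\[
D(A,B)=\frac{\|\bar X_A-\bar X_B\|^2}{p},\qquad
W(A,B)=\frac{|A||B|}{|A|+|B|}\,D(A,B).
\]
The method of \citet{Ward} starts from singletons and repeatedly merges the two clusters with the smallest linkage $W$. The last merge is the root. The linkage of \citet{Kimes} is $2pW$, which gives the same tree and test. For $A\subseteq C_k$ and $B\subseteq C_l$,
\begin{equation}\label{mean}
\E D(A,B)=\frac{\sigma_k^2}{|A|}+\frac{\sigma_l^2}{|B|}+\mu^2\,\mathbf 1\{k\ne l\}.
\end{equation}
In particular, every linkage inside $C_k$ has expectation $\sigma_k^2$. Such expectations are always computed for fixed index sets.

\subsection{Statistical Significance}

At the root, SHC draws a fixed number $R$ of independent samples of size $N$ from a null Gaussian and clusters each one. The empirical $p$-value is the proportion whose root linkage exceeds the observed root linkage. The null in the power theorem of \citet{Kimes} is the Gaussian with the covariance of the mixture. Up to a shift and a rotation, it is
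\begin{equation}\label{null}
\cN\Big(0,\ \tau^2I_p+\frac HN\,\delta\delta^T\Big),\qquad
\tau^2=\frac{n\sigma_1^2+m\sigma_2^2}{N}.
\end{equation}
We use the same null. Estimation of $\delta$ is covered after the proof of Theorem~\ref{power}.

\section{METHODOLOGY}
\label{method}

A chi-square bound (Lemma~\ref{conc} in the Appendix) places all linkages simultaneously within a factor $1\pm\eps$ of their expectations, where $\eps=3\sqrt{N/p}$. We apply it once to the observed data and once to the simulated data.

\subsection{The First Mixed Merge}

Suppose for a moment that every linkage equals its expectation. The first merge to mix the populations joins some $A\subseteq C_1$ to some $B\subseteq C_2$. By \eqref{mean}, its linkage $w$ satisfies
\begin{equation}\label{key}
\frac{w-\sigma_1^2}{|A|}+\frac{w-\sigma_2^2}{|B|}=\mu^2.
\end{equation}
If $A\ne C_1$, a merge inside $C_1$ was available, so $w\le\sigma_1^2$. Likewise, $w\le\sigma_2^2$ if $B\neq C_2$. Hence, unless this merge is the root, the second term of \eqref{key} is at most $0$ and the first is at most $\Delta/n$. The populations are therefore separated whenever $\mu^2>\Delta/n$, which is the threshold of \citet{Kimes}.

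With the factors $1\pm\eps$ restored, the same reasoning shows that an early mixed merge forces $(1-\eps)\mu^2\le\Delta/n+4\eps\sigma_2^2$. This proves separation when $\mu$ stays away from zero. The Appendix tracks the errors more closely, so as to cover vanishing $\mu$ as well.

The original argument aims instead to show that every linkage within a population is below every linkage between the populations. That event fails for fixed $\mu^2<\Delta$, because two singletons from different populations have expected linkage $\sigma_2^2+(\mu^2-\Delta)/2$.

\subsection{The Null Linkage}

A sample from \eqref{null} can be written as
\[
Y_k=\sqrt{H/N}\,g_k\delta+\tau Z_k,\qquad k=1,\ldots,N,
\]
with independent $g_k\sim\cN(0,1)$ and $Z_k\sim\cN(0,I_p)$. Given $g=(g_1,\ldots,g_N)$, these observations are spherical, and their linkages $W^*$ satisfy
\begin{equation}\label{nullmean}
\E[W^*(A,B)\mid g]=\tau^2+H\mu^2f(A,B),\qquad
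f(A,B)=\frac1N\,\frac{|A||B|}{|A|+|B|}\,(\bar g_A-\bar g_B)^2.
\end{equation}
The observed root linkage contains the full term $H\mu^2$. It thus remains to bound $f(A,A^c)$ away from $1$, which the pigeonhole principle does for all splits at once.

Conditioning on $g$ is necessary here because the null may have an eigenvalue of order $p$. Lemma~1 of \citet{Kimes} asserts a tail bound involving only the average eigenvalue, which in effect replaces $f$ by its mean $1/N$. Splitting by the sign of $g_k$, however, gives $f\to2/\pi$.

\section{THEORETICAL DEVELOPMENT}
\label{theory}

Apart from a fourth moment bound on $\delta$, which we do not use, the hypothesis of \citet{Kimes} is
\begin{equation}\tag{A1}\label{A1}
\limsup\frac{\Delta}{n\mu^2}<1.
\end{equation}
The next two conditions matter only when the separation can vanish:
\begin{gather}
\sqrt{\frac{\log N}{p}}=o(\mu^2)\quad\text{and}\quad\sqrt{\frac Np}=o(\Delta+H\mu^2),\tag{A2}\label{A2}\\
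\limsup\Big(\frac1n-\frac1m\Big)\frac{\Delta}{\mu^2}<\kappa.\tag{A3}\label{A3}
\end{gather}
Here $\kappa=\frac16\,\E\min_{1\le k<l\le3}(g_k-g_l)^2\in(0,1)$ is an absolute constant. Both conditions hold automatically if $\liminf\mu>0$. We first state the separation result.

\begin{theorem}\label{split}
Assume \eqref{A1}. If $\liminf\mu>0$, or more generally if \eqref{A2} holds, then with probability tending to $1$ the root of the Ward dendrogram joins $C_1$ and $C_2$.
\end{theorem}

Theorem~\ref{split} identifies the observed root linkage as $W(C_1,C_2)$. Comparing it with the null gives the main result.

\begin{theorem}\label{power}
Assume \eqref{A1}. If $\liminf\mu>0$, or more generally if \eqref{A2} and \eqref{A3} hold, then with probability tending to $1$ the empirical SHC $p$-value at the root is $0$.
\end{theorem}

The theorems also reach the critical scale $\mu^2\asymp1/n$. If $\sigma_1<\sigma_2$ are fixed and $n\sim p^\alpha$ with $\alpha<1/2$, then \eqref{A1} implies \eqref{A2}, so Theorem~\ref{split} holds under \eqref{A1} alone. The same is then true of Theorem~\ref{power} if $n\ge m$ or $n\mu^2\to\infty$.

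\section{COUNTEREXAMPLES}
\label{examples}

We now show that the conditions for vanishing separation cannot simply be deleted. Let $n=\lfloor p^\alpha\rfloor$, $m=\lfloor p^\beta\rfloor$, $\bmu_1=\mu(1,\ldots,1)$ and $\bmu_2=0$. Each example satisfies \eqref{A1} and has $\sum_k\delta_k^4=O(p)$, so it meets every hypothesis stated by \citet{Kimes}.

\begin{proposition}\label{counter}
Let $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sigma_1=\sigma_2=1$ and $\mu=1/p$, the probability of separation at the root tends to $0$, and the probability of a zero $p$-value tends to $1/(R+1)$.
\item[(b)] If $\sigma_1^2=1$, $\sigma_2^2=2$, $\mu^2=2/n$ and $\alpha>\beta+1/2$, the probability of separation at the root is at most $1/2+o(1)$.
\item[(c)] There is a constant $c>1$ such that, if $\sigma_1^2=1$, $\sigma_2^2=2$, $\mu^2=c/n$ and $\alpha<\beta<1/3$, then with probability tending to $1$ the root separates the populations and yet the $p$-value is $1$.
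\end{enumerate}
\end{proposition}

By (b), the exponent $1/2$ at the end of Section~\ref{theory} cannot be increased. By (c), the constant $\kappa$ in \eqref{A3} cannot be replaced by $1$.

\section{DISCUSSION}
\label{discussion}

The separation threshold comes from the identity \eqref{key}. The power of the test comes from the fact that two clusters cannot account for all the variance of a univariate Gaussian. Neither argument requires following the shape of the dendrogram.

We have not determined the exact boundary for vanishing separation. In particular, we do not know whether the second half of \eqref{A2}, which is automatic for fixed unequal variances, can be weakened. The constant in \eqref{A3} can be raised to $1-2/\pi$, as noted in the Appendix, but we do not show that this is optimal. Like the original theorem, our result does not address the thresholded covariance estimators used in practice.

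\section*{APPENDIX: PROOFS}

Set $\eps=3\sqrt{N/p}$ and $\eta=5\sqrt{(\log N)/p}$, and take $p$ large enough that both are below $1$. The following lemma rests on the standard Chernoff bound for a noncentral chi-square variable \citep[see][]{Birge}, which we derive for completeness.

\begin{lemma}\label{conc}
Consider $N$ independent spherical Gaussian vectors in $\mathbb R^p$, with arbitrary means and positive variances. With probability tending to $1$, uniformly in these parameters, $|D-\E D|\le\eps\,\E D$ for all pairs of disjoint nonempty sets, and $|D-\E D|\le\eta\,\E D$ for all pairs of singletons. The same relative bounds then hold for $W$.
\end{lemma}

\begin{proof}
For a fixed pair, $pD=\|V\|^2$ with $V\sim\cN(a,s^2I_p)$ for some $a$ and $s$. Let $M=\E\|V\|^2=ps^2+\|a\|^2$. If $x=2\lambda s^2$ satisfies $|x|\le1/2$, then
\[
\log\E e^{\lambda(\|V\|^2-M)}
=\frac p2\{-\log(1-x)-x\}+\frac{\lambda x\|a\|^2}{1-x}
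\le2p\lambda^2s^4+4\lambda^2s^2\|a\|^2\le\frac{2\lambda^2M^2}{p}.
\]
For $0<t\le1$, Markov's inequality with $\lambda=\pm pt/(4M)$ gives $P(|D-\E D|>t\,\E D)\le2e^{-pt^2/8}$. There are at most $3^N$ pairs of sets and $N^2/2$ pairs of singletons. The failure probability is therefore at most $2(3e^{-9/8})^N+N^{-9/8}$, which tends to $0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{split}}

Work on the event of Lemma~\ref{conc}, and let
\[
\rho=\max\Big\{2\eta(2\sigma_2^2+\mu^2),\ \frac{\eps\sigma_2^2}{n},\ \frac{\eps\sigma_2^2-\Delta}{m}\Big\}.
\]
Since $H\le\min(n,m)$ and eventually $\Delta\le n\mu^2$, condition \eqref{A2} gives $\rho=o(\mu^2)$.

Write $\bar X_A-\bar X_B=\sum_kv_kX_k$, so that $\sum v_k=0$ and $\sum|v_k|=2$. Then $D(A,B)=-\frac12\sum_{k\neq l}v_kv_lD(\{k\},\{l\})$, and the singleton bound yields $|D-\E D|\le\rho$ for every pair of sets. Combining this with \eqref{mean} and the $\eps$ bound, we have for disjoint $A,A'\subseteq C_k$
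\begin{equation}\label{within}
W(A,A')\le\sigma_k^2+\min\{|A|\rho,\ \eps\sigma_2^2\}.
\end{equation}

Let the first mixed merge join $A\subseteq C_1$ and $B\subseteq C_2$ at linkage $w$, and suppose that it is not the root. We claim that
\begin{equation}\label{two}
\frac{w-\sigma_1^2}{|A|}\le\rho+\frac\Delta n,\qquad\frac{w-\sigma_2^2}{|B|}\le\rho.
\end{equation}
If $A\ne C_1$, another current cluster $A'$ lies in $C_1$, and $w\le W(A,A')$. The first inequality then follows from \eqref{within}. In the same way, the second follows if $B\ne C_2$. If $A=C_1$, a merge inside $C_2$ is available, so $w\le\sigma_2^2+\eps\sigma_2^2\le\sigma_1^2+\Delta+n\rho$. If $B=C_2$, a merge inside $C_1$ is available, so $w\le\sigma_1^2+\eps\sigma_2^2\le\sigma_2^2+m\rho$. This proves \eqref{two}.

The left sides in \eqref{two} add up to $D(A,B)-\sigma_1^2/|A|-\sigma_2^2/|B|$, which is at least $\mu^2-\rho$ by \eqref{mean}. Hence $\mu^2\le\Delta/n+3\rho$, contradicting \eqref{A1} for large $p$.\qed

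\subsection*{Proof of Theorem~\ref{power}}

As $R$ is fixed, it suffices to consider one null sample. Fix $\lfloor N/3\rfloor$ disjoint triples of indices, and let $\xi_t$ be the least value of $\frac12(g_k-g_l)^2$ over pairs $k\ne l$ in triple $t$. Any split $(A,A^c)$ puts two members of that triple in one cluster, and they contribute at least $\xi_t$ to the within-cluster sum of squares of $g$. Since $Nf(A,A^c)$ is the between-cluster sum of squares, the law of large numbers gives
\begin{equation}\label{triples}
\max_Af(A,A^c)\le\frac1N\sum_kg_k^2-\frac1N\sum_t\xi_t=1-\kappa+o_P(1).
\end{equation}

Let $r=(1/n-1/m)\Delta/\mu^2$. By \eqref{A3} we can fix $\kappa'>0$ with $\limsup r<\kappa'<\kappa$. Put
\[
L=\tau^2+(1-\kappa')H\mu^2,\qquad G=(\kappa'-r)H\mu^2.
\]
By \eqref{nullmean}, \eqref{triples} and Lemma~\ref{conc} applied conditionally on $g$, the null root linkage is at most $(1+\eps)L$ with probability tending to $1$. By \eqref{mean},
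\[
\E W(C_1,C_2)=\tau^2+(1-r)H\mu^2=L+G.
\]
So, by Theorem~\ref{split} and Lemma~\ref{conc}, the observed root linkage is at least $(1-\eps)(L+G)$ with probability tending to $1$.

It remains to check that $\eps L=o(G)$. The choice of $\kappa'$ gives $H\mu^2=O(G)$, and \eqref{A1} gives $\Delta=2H\Delta/n-rH\mu^2\le2H\mu^2+G$ for large $p$. Hence $\eps=o(G)$ by \eqref{A2}, and $\eps L\le\eps\sigma_2^2+\eps H\mu^2=o(G)$.\qed

\medskip
\noindent\emph{Estimated means.} The proof also applies, conditionally on the data, when $\delta$ in \eqref{null} is replaced by an estimate with $\|\hat\delta\|/\|\delta\|\to1$ in probability. This only multiplies $f$ by $1+o_P(1)$. When $\liminf\mu>0$, the difference between the means of the two root clusters is such an estimate, by Theorem~\ref{split}, Lemma~\ref{conc} and \eqref{mean}.

\medskip
\noindent\emph{The constant.} For $N$ independent standard normal variables, the least within-cluster sum of squares over splits into two clusters, divided by $N$, tends in probability to $1-2/\pi$ \citep{Hartigan}. Using this in place of \eqref{triples} allows $\kappa=1-2/\pi$.

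\subsection*{Proof of Proposition~\ref{counter}}

We use two standard properties of Ward's method. First, $pW(A,B)$ is the increase in the within-cluster sum of squares caused by merging $A$ and $B$. Second, successive linkages are nondecreasing \citep[Lemma~4 and Corollary~6]{Grosswendt}.

(a) The observed sample and each null sample have Kullback--Leibler divergence at most $n\|\delta\|^2/2=n/(2p)$ from a sample of $\cN(0,I_p)$ vectors. By Pinsker's inequality, we may compute the limits as if all $R+1$ samples had that distribution. By symmetry, the root split is then $\{C_1,C_2\}$ with probability at most $2/\binom Nn$. The $R+1$ root linkages are independent with a common continuous distribution, so the observed one is the largest with probability $1/(R+1)$.

(b) Let $S=p^{-1}\sum_{k\in C_2}\|X_k-\bar X_{C_2}\|^2$. If the root separates the populations, the $m-1$ linkages inside $C_2$ sum to $S$, and monotonicity gives $W(C_1,C_2)\ge S/(m-1)$. As $pS/2\sim\chi^2_{p(m-1)}$, we have $S/(m-1)=2+o_P(p^{-1/2})$. On the other hand,
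\[
W(C_1,C_2)=p^{-1}\big\|\sqrt H\,\delta+\sqrt{2-m/N}\,Z\big\|^2,\qquad Z\sim\cN(0,I_p).
\]
Since $H\mu^2=2m/N=o(p^{-1/2})$, this equals $2\|Z\|^2/p+o_P(p^{-1/2})$. By the central limit theorem, the inequality $W(C_1,C_2)\ge S/(m-1)$ has probability tending to $1/2$.

(c) Fix $c\in(1,2]$. Theorem~\ref{split} applies, and the observed root linkage tends in probability to $1+c$. Also $\tau^2\to2$, $H\mu^2\to c$ and $N\eps\to0$. For a null sample, with probability tending to $1$, we have $N^{-1}\sum_k(1+g_k^2)^2\le7$ and, by Lemma~\ref{conc},
\begin{equation}\label{approx}
W^*=\tau^2+H\mu^2f+O(\eps)\quad\text{uniformly over all pairs.}
\end{equation}

Consider the stage with $j\ge4$ clusters. For each cluster, let $q$ be its fraction of the sample and $x$ its mean value of $g$. Jensen's inequality gives $\sum q(1+x^2)^2\le7$, so at least $j/2$ clusters have $q(1+x^2)^2\le14/j$. Two of these have angles $\theta=\arctan x$ and $\theta'=\arctan x'$ within $4\pi/j$ of each other. For that pair,
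\[
f=\frac{qq'}{q+q'}(x-x')^2\le\tfrac12\sqrt{qq'}\,(1+x^2)(1+x'^2)\sin^2(\theta-\theta')\le\frac{112\pi^2}{j^3}.
\]
By \eqref{approx}, the merge actually chosen has value $f_j\le112\pi^2j^{-3}+O(\eps)$.

The sum of squares decomposition for $g$ gives $\sum_{j=2}^Nf_j=N^{-1}\sum_k(g_k-\bar g)^2=1+o_P(1)$. Choose an absolute constant $K\ge3$ with $\sum_{j>K}112\pi^2j^{-3}\le1/3$. Since $N\eps\to0$, with probability tending to $1$ some $j\le K$ has $f_j\ge1/(2K)$. By \eqref{approx} and monotonicity, the null root linkage is then at least $2+1/(2K)-o(1)$. For $c=1+1/(4K)$ the observed root linkage tends to $2+1/(4K)$, so all $R$ null linkages exceed it with probability tending to $1$.\qed

\end{document}
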